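\documentclass[leqno]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,times}
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{lemma}{LEMMA}[section]
\newtheorem{corollary}{COROLLARY}[section]
\newtheorem{proposition}{PROPOSITION}[section]
\numberwithin{equation}{section}
\newcommand{\CP}{\mathbb{C}P^{k-2}}
\newcommand{\TW}{T_{\mathrm W}}

\title{Exact Chi-Square Pivots and Confidence Regions for Veronese-Whitney Antimeans on Planar Kendall Shape Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

The shape of a planar configuration of $k$ labeled landmarks is a point of the complex projective space $\CP$ (Kendall (1984) \cite{Ke84}). Location parameters for random objects of this kind go back to Fr\'echet (1948) \cite{Fr48}. If $j$ embeds a compact manifold in a Euclidean space, a random object $X$ with distribution $Q$ has the Fr\'echet function
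\begin{equation}
\mathcal F(p)=E\|j(X)-j(p)\|^2 .
\end{equation}
Its minimizers are the extrinsic means, and its maximizers are the {\em extrinsic antimeans} of Patrangenaru, Guo and Yao (2016) \cite{PGY}. For shapes, the usual choice of $j$ is the Veronese-Whitney (VW) embedding.

Wang and Patrangenaru (2018) \cite{WP} studentized the sample VW antimean by its anticovariance matrix. Their main theorem gives a $\chi^2_{2k-4}$ limit when $k$ is fixed, the antimean is unique ($Q$ is {\em nonfocal}) and the anticovariance is nonsingular. When $Q$ also has an absolutely continuous component, they state a coverage error $O(n^{-1})$, and an error $O_P(n^{-2})$ for the bootstrap approximation. The corresponding results for means are in Bhattacharya and Patrangenaru (2005) \cite{BP}. Under smoothness conditions, bootstrap iteration gains any fixed power of $n$ (Hall and Martin (1988) \cite{HM}).

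Several methods do without nonfocality. Hotz and Kelma (2016) \cite{HK} gave conservative finite sample regions for VW means, with the right rate but a larger radius than the large sample region. One can also invert a test of each candidate point, as in Anderson and Rubin (1949) \cite{AR}; see Paindaveine, Remy and Verdebout (2020) \cite{PRV} for principal directions, and Kurisu and Otsu (2026) \cite{KO} for manifolds. Miyazaki (2026) \cite{Mi} covers the whole Fr\'echet mean set with regions that are first order equivalent to the Wald region in regular cases. The guarantees in \cite{PRV,KO,Mi} are asymptotic.

For the mean of a bounded real variable, finite sample validity is compatible with efficiency (Romano and Wolf (2000) \cite{RW}, Martinez-Taboada and Ramdas (2026) \cite{MR}). The closest result we know is the randomized leave-one-out interval of \cite{LOO}, which has exact coverage and the efficient limiting width. The leave-one-out form of exactly similar tests under moment constraints is due to Hoeffding (1977) \cite{Ho}. We combine this form with the equation of Stein (1972) \cite{St} to obtain the following.

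\begin{enumerate}
\item There is a randomized statistic whose law at a VW antimean is {\em exactly} $\chi^2_{2k-4}$, for every $n$, every $k$ and every $Q$, focal or not.
\item Its confidence region lies between two Wald regions. This is a deterministic statement, with constants that do not depend on $k$. The regions are asymptotically equivalent under the hypotheses of \cite{WP}. For densities bounded above and below, with an eigenvalue gap of order $1/k$, they remain so when $k^2\log k=o(n)$.
\item The coverage error is at most $4ke^{-n\delta^2/2}$ for all $Q$, where $\delta$ is a tuning parameter. It is $O(e^{-cn})$ under the hypotheses of \cite{WP}. For fixed $k$, consistent regions with uniform coverage error $\varepsilon_n$ exist if and only if $\log(1/\varepsilon_n)=o(n)$.
\item If $Q$ has an absolutely continuous component, the randomization can be removed at an exponentially small cost.
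\end{enumerate}

These results are theoretical. The constants are effective but we have not optimized them, and in small samples our statistic is mostly auxiliary noise. We do not claim that the range of $k$ is sharp. For focal $Q$, coverage refers to each antimean separately.

Section \ref{s2} introduces the scores, the Wald region and a preliminary screening of candidate shapes. Section \ref{s3} constructs an exact pivot for bounded vectors, applies it to VW antimeans, proves the lower bound, and removes the randomization.

\section{VW antimeans on $\CP$ and their scores}\label{s2}

Let $k\ge3$ and $d=2k-4$. Shapes are represented by unit vectors of $\mathbb C^{k-1}$, and the VW embedding is $j([z])=zz^*$. Given i.i.d.\ shapes $[Z_1],\dots,[Z_n]$ from $Q$, put
$$A=EZ_1Z_1^*,\qquad K=\frac1n\sum_{r=1}^nZ_rZ_r^*,$$
with eigenvalues $\lambda_1\le\lambda_2\le\cdots$ and $\hat\lambda_1\le\hat\lambda_2\le\cdots$. Since $\mathcal F([u])=2-2u^*Au$, the VW antimeans are the shapes $[\nu]$ with $A\nu=\lambda_1\nu$. The sample VW antimean is $[m]$, where $Km=\hat\lambda_1m$. Write $\gamma=\lambda_2-\lambda_1$ and $\hat\gamma=\hat\lambda_2-\hat\lambda_1$.

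We identify the tangent space at $[u]$ with $u^\perp$, a real Euclidean space of dimension $d$ under $\langle v,w\rangle=\mathrm{Re}\,v^*w$. The {\em scores} at $u$ are
\begin{equation}
W_r(u)=(I-uu^*)Z_rZ_r^*u\in u^\perp ,
\end{equation}
and $\bar W(u)$ is their average. We have $|W_r(u)|\le1/2$, and $EW_r(u)=0$ exactly when $u$ is an eigenvector of $A$. Define real operators on $u^\perp$ by
$$\Sigma(u)v=E\langle v,W_1(u)\rangle W_1(u),\qquad \hat\Sigma(u)v=\frac1n\sum_r\langle v,W_r(u)\rangle W_r(u),$$
and let $\sigma(u)$ and $\hat\sigma(u)$ be their smallest eigenvalues. For an antimean $[\nu]$ put
\begin{equation}
\kappa=\min\{\gamma,\sigma(\nu)\}.
\end{equation}
Thus $\kappa>0$ means that $Q$ is nonfocal with nonsingular anticovariance.

Let $D$ be the restriction of $K-\hat\lambda_1I$ to $m^\perp$. The sample VW anticovariance is $aS_n=D^{-1}\hat\Sigma(m)D^{-1}$. With the tangent coordinate $\tau(u)=(I-mm^*)uu^*m$, the Wald statistic and regions are
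\begin{equation}
\begin{aligned}
\TW([u])&=n\langle\tau(u),aS_n^{-1}\tau(u)\rangle,\\
\mathcal W(x)&=\{[u]:|u^*m|^2>\tfrac12,\ \TW([u])\le x\}.
\end{aligned}
\end{equation}
This is the real form of the statistic of \cite{WP}, with coordinates taken at $[m]$. In \cite{WP} the anticovariance is also written as a Hermitian matrix of order $k-2$. Studentizing by that matrix gives a limit law with mean $k-2$, so it is the real form that has the $\chi^2_{2k-4}$ limit.

Scores do not distinguish the antimean from the other eigenvectors. We therefore fix $\delta\ge0$ and keep only the set $\mathcal S$ of shapes $[u]$ such that
\begin{equation}\label{screen}
u^*Ku\le\min_{v\perp u,\,|v|=1}v^*Kv+\delta
\qquad\text{and}\qquad|\bar W(u)|\le\delta+\hat\sigma(u).
\end{equation}

We use the matrix Chernoff bounds (Tropp (2012) \cite{Tr}, Theorem 5.1 and Corollary 5.2) in the following form. Let $\bar Y$ be the average of $n$ i.i.d.\ Hermitian matrices $Y_r$ of order $p$ with $\|Y_r\|\le1$, and let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $EY_1$. Then
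\begin{equation}\label{hoef}
P\{\lambda_{\max}(\bar Y)\ge\mu_++y\}\le pe^{-ny^2/2},\qquad y\ge0 .
\end{equation}
If the $Y_r$ are also nonnegative definite, then
\begin{equation}\label{cher}
P\{\lambda_{\min}(\bar Y)\le\mu_-/2\}\le pe^{-n\mu_-/8},\quad
P\{\lambda_{\max}(\bar Y)\ge2\mu_+\}\le pe^{-n\mu_+/3}.
\end{equation}

\begin{proposition}\label{p:screen}
For every $Q$ and every VW antimean $[\nu]$ of $Q$,
$$P([\nu]\notin\mathcal S)\le4k\,e^{-n(\delta+\kappa)^2/2}.$$
\end{proposition}

{\bf Proof.} Let $Y_r$ be the compression of $|\nu^*Z_r|^2I-Z_rZ_r^*$ to $\nu^\perp$. Here $\mu_+=-\gamma$, and the first condition in \eqref{screen} fails only if $\lambda_{\max}(\bar Y)>\delta$. By \eqref{hoef} this has probability at most $(k-2)e^{-n(\delta+\gamma)^2/2}$.

Put $y=\delta+\sigma(\nu)$. If the second condition fails, then $2|\bar W(\nu)|>y$ or $2\hat\sigma(\nu)<2\sigma(\nu)-y$. Apply \eqref{hoef} to $2(W_r\nu^*+\nu W_r^*)$, and to the real operators $v\mapsto-2\langle v,W_r\rangle W_r$, where $W_r=W_r(\nu)$. The two events have total probability at most $(k-1+d)e^{-ny^2/2}$. \qed

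\section{Exact pivots and confidence regions for VW antimeans}\label{s3}

From now on $F$ and $f$ are the distribution function and density of $\chi^2_d$. The letters $C,c$ denote positive constants that may change from line to line. In Sections \ref{s31} and \ref{s32} they never depend on $n$, $d$ or the data.

\subsection{An exact version of Hotelling's statistic}\label{s31}

Let $W_1,\dots,W_n$ be points of the unit ball of $\mathbb R^d$, $d\ge2$. Put
$$S=\sum_rW_r,\qquad V=\sum_rW_rW_r^T,\qquad N=\lambda_{\min}(V),\qquad T=S^TV^{-1}S .$$
Let $S_r,V_r,N_r,T_r$ be the same quantities computed without $W_r$, and put
$$b_r=W_r^TV_r^{-1}S_r,\qquad\ell_r=W_r^TV^{-1}W_r .$$
Inverses will be used only when they exist.

\begin{theorem}\label{t:vec}
For each $L\ge2$ there is a constant $C_L$ with the following property. For all $n$ and $d$ there is a function $\widetilde T$ of $W_1,\dots,W_n$ and $U\in(0,1)$, invariant under permutations of the $W_r$ and under orthogonal maps of $\mathbb R^d$, such that:

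$(a)$ If the $W_r$ are independent with mean zero, and $U$ is uniform and independent of them, then $\widetilde T$ has the $\chi^2_d$ distribution.

$(b)$ Whenever $N\ge C_L^2$ and both $U$ and $F(x)$ lie in $[1/L,1-1/L]$,
$$T\le x(1-C_LN^{-1/2})\ \Rightarrow\ \widetilde T<x,\qquad
T\ge x(1+C_LN^{-1/2})\ \Rightarrow\ \widetilde T>x .$$
\end{theorem}

The idea is to draw $F(\widetilde T)$ from a density of the form $1+\sum_rb_rg(T_r)$. Such a density averages to one under every law with mean zero. The work is to keep it positive for every sample while concentrating it near $F(T)$.

Put $s=d^{-1/2}$ and $q(x)=2xf(x)$. The variable $Y=\log(\chi^2_d/d)$ has density
\begin{equation}\label{dens}
\tfrac12q(de^y)=c_d\exp\{-\tfrac d2(e^y-1-y)\},
\end{equation}
where $c_ds$ lies between two absolute positive constants, by Stirling's formula. Hence this density is at most $C/s$ everywhere, and at least $c(a)/s$ on $|y|\le as$ for each fixed $a$. Also $E|Y|\le C_0s$ for an absolute constant $C_0\ge2$.

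Fix $J\ge1$ and $0<h\le1$, and put $y_0=J(s+h)$ and $\mathcal I=[de^{-y_0},de^{y_0}]$. Call a positive Lipschitz function $\psi$ on $[0,\infty)$ {\em admissible} if it is constant on each side of $\mathcal I$ and
$$|\psi'(x)|\le\frac{\psi(x)}{hx},\qquad E\psi(\chi^2_d)=1 .$$
For such $\psi$ define
\begin{equation}\label{gdef}
g(x)=\frac1{q(x)}\int_0^x(1-\psi)f=\frac1{q(x)}\int_x^\infty(\psi-1)f .
\end{equation}
Since $q'=(d-x)f$, it solves Stein's equation
\begin{equation}\label{stein}
(x-d)g(x)-2xg'(x)=\psi(x)-1 .
\end{equation}

\begin{lemma}\label{l:stein}
The function $g$ has a Lipschitz derivative on $[0,\infty)$. With $C$ depending only on $J$,
$$|g(x)|\le\frac C{h(d+x)},\qquad
|g'(x)|+|g''(x)|\le\frac{C\{1+\psi(x)\}}{h(d+x)^{3/2}},$$
where the bound on $g''$ holds almost everywhere.
\end{lemma}

{\bf Proof.} Put $\rho=\sqrt d+|x-d|$, so that $\rho^2\ge\max(x,d)$. A change of variable gives
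\begin{equation}\label{rep}
g(x)=\pm\frac12\int\{\psi(x\pm xv)-1\}(1\pm v)^{d/2-1}e^{\mp xv/2}\,dv .
\end{equation}
We use the upper signs and $0<v<\infty$ for $x\ge d$, and the lower signs and $0<v<1$ for $x\le d$. In both cases the weight $(1\pm v)^{d/2-1}e^{\mp xv/2}$ is at most $C\exp\{-|x-d|v/2-d\min(v,v^2)/8\}$. Its moment of order $i=0,1,2$ is therefore at most $C\rho^{-1-i}$. Note also that $cd\le x\le Cd$ on $\mathcal I$.

Suppose first that $h\le s$. By \eqref{dens}, on $\mathcal I$ we have $|x-d|\le C\sqrt d$ and $q\ge c\sqrt d$, and each side of $\mathcal I$ has $\chi^2_d$ probability at least $c$. Hence $\psi\le C$ outside $\mathcal I$. On $\mathcal I$, \eqref{gdef} gives $|g|\le1/q\le Cs\le C/(hd)$. Then \eqref{stein} gives $|g'|\le C(1+\psi)/d\le C(1+\psi)/(hd^{3/2})$.

Suppose next that $h>s$. The function $\psi$ takes the value $1$, and $\log\psi$ oscillates by at most $2y_0/h\le4J$. So $\psi\le C$ and $\|\psi'\|_\infty\le C/(hd)$. Since $E\psi(\chi^2_d)=1$, we have $|\psi(x\pm xv)-1|\le2\|\psi'\|_\infty(\rho+xv)$. Insert this in \eqref{rep} and in its derivative with respect to $x$. The moment bounds and $x\le\rho^2$ give
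$$|g|\le C\|\psi'\|_\infty\le\frac C{hd},\qquad|g'|\le\frac{C\|\psi'\|_\infty}{\rho}\le\frac C{hd^{3/2}} .$$

In both cases, the bound for $g''$ on $\mathcal I$ follows from $2xg''=(x-d-2)g'+g-\psi'$. Outside $\mathcal I$ the factor in braces in \eqref{rep} is a bounded constant, so $|g^{(i)}|\le C\rho^{-1-i}$ for $i=0,1,2$. There $\rho\ge(d+x)\tanh(h/2)$ and $\rho^2\ge(d+x)/2$, which gives the stated bounds. Continuity of $g'$ at the ends of $\mathcal I$ follows from \eqref{stein}. \qed

\begin{lemma}\label{l:loo}
There is an absolute constant $\epsilon_0\in(0,1/2)$ such that, if $\epsilon=N^{-1/2}\le\min(\epsilon_0,h)$, then
$$\Big|\sum_rb_rg(T_r)-\psi(T)+1\Big|\le\frac{C\epsilon}h\{1+\psi(T)\},\qquad
\sum_r\ell_r|b_rg(T_r)|\le\frac{C\epsilon}h ,$$
with $C$ depending only on $J$.
\end{lemma}

{\bf Proof.} Put $a_r=W_r^TV^{-1}S$ and $\Theta=d+T$. Then
$$\sum a_r=\sum a_r^2=T,\qquad\sum\ell_r=d,\qquad\ell_r\le\epsilon^2,\qquad a_r^2\le\ell_rT .$$
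The Sherman-Morrison formula gives $b_r=(a_r-\ell_r)/(1-\ell_r)$ and
$$\Delta_r:=T_r-T=-2b_r+E_r,\qquad E_r=2\ell_rb_r+(1-\ell_r)b_r^2-\ell_r .$$
Thus $|E_r|\le2(b_r^2+\ell_r)$. With absolute constants, we get $|b_r|\le C\epsilon\sqrt\Theta$ and $\sum b_r^2\le C\Theta$, and then, using the Cauchy-Schwarz inequality for the first sum,
\begin{equation}\label{sums}
\sum\ell_r|b_r|\le C\epsilon\Theta,\qquad
\sum(|b_r|^3+|b_rE_r|)\le C\epsilon\Theta^{3/2},\qquad|\Delta_r|\le C\epsilon\Theta .
\end{equation}
From $a_r-b_r=\ell_r(1-b_r)$ we obtain $\sum b_r=T-d+\sum\ell_rb_r$ and $\sum b_r^2=T+O(\epsilon\Theta)$. Therefore
\begin{equation}\label{moments}
\sum b_r=T-d+O(\epsilon\Theta),\qquad\sum b_r\Delta_r=-2T+O(\epsilon\Theta^{3/2}).
\end{equation}

Choose $\epsilon_0$ so that $|\Delta_r|\le\Theta/2$. For $x$ between $T$ and $T_r$ we then have $d+x\ge\Theta/2$. Also $\psi(x)\le C\psi(T)$, because $|(\log\psi)'(x)|\le C/\{h(d+x)\}$ and $\epsilon\le h$. On this segment Lemma \ref{l:stein} gives
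$$|g|\le\frac C{h\Theta},\qquad|g'|+|g''|\le G:=\frac{C\{1+\psi(T)\}}{h\Theta^{3/2}} .$$
With \eqref{sums}, this proves the second assertion.

The remainder $g(T_r)-g(T)-g'(T)\Delta_r$ has modulus at most $G\min(\Delta_r^2,2|\Delta_r|)$. Considering separately $|E_r|\le|b_r|$ and $|E_r|>|b_r|$, this is at most $CG(b_r^2+|E_r|)$. Multiply by $b_r$ and sum. By \eqref{sums} and \eqref{moments},
$$\sum b_rg(T_r)=(T-d)g(T)-2Tg'(T)+O\big(\epsilon\{1+\psi(T)\}/h\big).$$
Now apply \eqref{stein}. \qed

\medskip
{\bf Proof of Theorem \ref{t:vec}.} {\em Step 1: a kernel.} Take $J=C_0L+\log(2L)+1$. Let $\bar y(x)$ be the point of $[-y_0,y_0]$ nearest to $\log(x/d)$, with $\bar y(0)=-y_0$. Let $\Lambda(y)=1/(1+e^{-y})$, and let $\xi$ have distribution function $\Lambda$ and be independent of $\chi_d^2$. Denote by $H$ the distribution function of $\bar y(\chi^2_d)+h\xi$, and put $z_t=H^{-1}(t)$. For $0<t<1$ define
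$$\Psi(t,x)=\Lambda\Big(\frac{z_t-\bar y(x)}h\Big),\qquad
\psi_t(x)=\partial_t\Psi(t,x)=\frac{\Lambda'((z_t-\bar y(x))/h)}{E\Lambda'((z_t-\bar y(\chi^2_d))/h)} .$$
Since $|\Lambda''|\le\Lambda'$, each $\psi_t$ is admissible. Moreover $\int_0^1\psi_t(x)\,dt=1$, so the solutions $g_t$ given by \eqref{gdef} satisfy $\int_0^1g_t(x)\,dt=0$.

Let $t=F(x)\in[1/L,1-1/L]$ and $y_t=\log(x/d)$. Markov's inequality gives $|y_t|\le C_0Ls$ and $|z_t|\le C_0L(s+h)$, so
\begin{equation}\label{room}
|z_t|\le y_0-\{1+\log(2L)\}(s+h).
\end{equation}
We claim that $|z_t-y_t|\le Ch$, with $C$ depending only on $L$. This is clear if $h\ge s$. If $h<s$, condition on $\xi$. By \eqref{room} and \eqref{dens}, the probabilities $P(\bar y(\chi^2_d)\le z_t-h\xi\mid\xi)$ and $P(Y\le z_t)$ differ by at most $Ch|\xi|/s$ when $h|\xi|<s$, and the same bound is trivial otherwise. Hence $|P(Y\le y_t)-P(Y\le z_t)|\le Ch/s$. The density of $Y$ is at least $c/s$ between $y_t$ and $z_t$, and the claim follows.

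The claim and \eqref{room} give a constant $C_1$, depending only on $L$, such that
\begin{equation}\label{conc}
\begin{aligned}
T\ge xe^{C_1h}\ &\Rightarrow\ \Psi(t,T)\le\Lambda(-\log 2L)<1/(2L),\\
T\le xe^{-C_1h}\ &\Rightarrow\ 1-\Psi(t,T)<1/(2L).
\end{aligned}
\end{equation}

{\em Step 2: a positive density.} Let $M\ge\sqrt2/\epsilon_0$ be a constant, fixed below. Put $h_l=M2^{-l/2}$, and let $l_0$ be the least integer with $h_{l_0}\le1$. For $l\ge l_0$, let $\Psi_l,\psi_{l,t},g_{l,t}$ be the functions of Step 1 for $h=h_l$. Put $\omega_l(y)=\max(0,1-|\log_2y-l|)$, with $\omega_l(0)=0$, and define
\begin{equation}\label{pi}
\pi(t)=1+\Big(1-\frac1{4L}\Big)\sum_{l\ge l_0}\sum_{r=1}^n\omega_l(N_r)\,b_r\,g_{l,t}(T_r).
\end{equation}
Terms with $\omega_l(N_r)=0$ are omitted. The sum is finite because $N_r\le n$, and $\int_0^1\pi(t)\,dt=1$.

Call $l\ge l_0$ active if $\omega_l(N)>0$ or some $\omega_l(N_r)>0$. For an active $l$ we have $N>2^{l-1}$, so $\epsilon=N^{-1/2}\le\sqrt2\,h_l/M$ and Lemma \ref{l:loo} applies. Since $(1-\ell_r)V\le V_r\le V$ and $\ell_r\le1/4$, we have $|\omega_l(N_r)-\omega_l(N)|\le2\ell_r$, and at most three indices are active. Put
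$$\Omega=\sum_{l\ge l_0}\omega_l(N)\le1,\qquad\bar\psi_t=\sum_{l\ge l_0}\omega_l(N)\psi_{l,t}(T).$$
The two parts of Lemma \ref{l:loo} show that the double sum in \eqref{pi} differs from $\bar\psi_t-\Omega$ by at most $(C/M)(1+\bar\psi_t)$, where $C$ depends only on $L$. Fix $M$ so that $C/M\le1/(8L)$. Then $\pi(t)\ge1/(8L)$ for every sample; if no index is active, $\pi=1$. If $N\ge2^{l_0}$, then $\Omega=1$ and
\begin{equation}\label{upper}
\pi(t)\le\frac1{2L}+\bar\psi_t .
\end{equation}

{\em Step 3: the statistic.} The function $\Pi(t)=\int_0^t\pi$ is a continuous increasing bijection of $[0,1]$. Define
\begin{equation}\label{Tdef}
\widetilde T=F^{-1}(\Pi^{-1}(U)).
\end{equation}
The invariance properties are clear from \eqref{pi}.

Each term of \eqref{pi} is the scalar product of $W_r$ with a bounded function of the other observations. Under the hypotheses of $(a)$ it has mean zero, so $E\pi(t)=1$. Hence $P(\widetilde T\le x)=E\,\Pi(F(x))=F(x)$.

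For $(b)$, let $N\ge2^{l_0}$ and $t=F(x)$. If $\omega_l(N)>0$, then $h_l\le\sqrt2M\epsilon$. So when $T\ge x\exp(\sqrt2MC_1\epsilon)$, \eqref{upper} and \eqref{conc} give $\Pi(t)<1/L\le U$, that is, $\widetilde T>x$. When $T\le x\exp(-\sqrt2MC_1\epsilon)$, they give $1-\Pi(t)<1/L\le1-U$, that is, $\widetilde T<x$. This proves $(b)$ for every sufficiently large $C_L$. For later use we also take $C_L$ larger than the constant of Lemma \ref{l:stein}. \qed

\subsection{Confidence regions on $\CP$}\label{s32}

Fix $L\ge2$, and draw one uniform variable $U$ independently of the sample. Let $T([u])$ and $\widetilde T([u])$ be the statistics of Section \ref{s31} computed from the scores $W_r(u)$, with the same $U$ for all $u$. By orthogonal invariance, they depend neither on the basis of $u^\perp$ nor on the representative of $[u]$. Define
\begin{equation}
R(x)=\{[u]\in\mathcal S:\widetilde T([u])\le x\}.
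\end{equation}
The region of nominal level $1-\beta$ is $R(x)$ with $F(x)=1-\beta$. To compare it with the Wald region, put
$$\hat\sigma=\hat\sigma(m),\qquad
\hat\mu=\max_{|v|=1}\frac1n\sum_r|v^*Z_r|^4,\qquad
\hat\eta=\frac1{\sqrt{n\hat\sigma}}\Big(1+\frac{\hat\mu\sqrt d}{\hat\gamma}\Big).$$

We can now state the main theorem.

\begin{theorem}\label{t:main}
Let $n\ge1$, $k\ge3$ and $\delta\ge0$, and let $[\nu]$ be a VW antimean of an arbitrary distribution $Q$ on $\CP$.

$(a)$ $\widetilde T([\nu])$ has exactly the $\chi^2_{2k-4}$ distribution.

$(b)$ For every $x>0$,
$$0\le F(x)-P([\nu]\in R(x))\le4k\,e^{-n(\delta+\kappa)^2/2}.$$

$(c)$ There is a constant $C_L$, depending only on $L$, for which the following holds for every sample with $\hat\gamma,\hat\sigma>0$. If $U$ and $F(x)$ lie in $[1/L,1-1/L]$, and
\begin{equation}\label{cond}
C_L\hat\eta\le1,\qquad C_L\sqrt{d\hat\mu/n}\le\delta\le C_L^{-1}\hat\gamma\sqrt{\hat\sigma/\hat\mu},
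\end{equation}
then
\begin{equation}\label{sand}
\mathcal W\big(x(1-C_L\hat\eta)\big)\subset R(x)\subset\mathcal W\big(x(1+C_L\hat\eta)\big).
\end{equation}
\end{theorem}

{\bf Proof.} The scores at $\nu$ have mean zero, so $(a)$ is Theorem \ref{t:vec}$(a)$. Part $(b)$ follows from $(a)$ and Proposition \ref{p:screen}.

In the proof of $(c)$, constants $C,c$ depend only on $L$, and $C_L$ is chosen last, large compared with all of them and with the constant of Theorem \ref{t:vec}. Markov's inequality gives $x\le Ld$. The Cauchy-Schwarz inequality gives $\hat\Sigma(u)\le\hat\mu I$ for all $u$, and in particular $\hat\sigma\le\hat\mu$.

Represent a shape by $u=m\cos\phi+w\sin\phi$, where $w\perp m$, $|w|=1$ and $0\le\phi\le\pi/2$. Put
$$v=-m\sin\phi+w\cos\phi,\qquad D_w=w^*Dw\ge\hat\gamma,\qquad\zeta=\phi\sqrt{\hat\mu/\hat\sigma}\ge\phi .$$
Direct computation gives
\begin{equation}\label{geom}
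\begin{aligned}
&v^*Kv-u^*Ku=D_w\cos2\phi, &&v^*\bar W(u)=D_w\sin\phi\cos\phi,\\
&\bar W(u)=(\sin\phi)Dw-(D_w\sin^2\phi)u,\quad &&\tau(u)=w\sin\phi\cos\phi .
\end{aligned}
\end{equation}

{\em Comparison of the statistics.} Let $O$ be the unitary map that sends $m$ to $u$ and $w$ to $v$, and fixes their orthogonal complement. It maps $m^\perp$ onto $u^\perp$, and $\|O-I\|\le\phi$. For $a\in m^\perp$,
$$\langle Oa,W_r(u)\rangle-\langle a,W_r(m)\rangle=\mathrm{Re}\{(Oa)^*Z_rZ_r^*Om-a^*Z_rZ_r^*m\}.$$
The root mean square of the right side over $r$ is at most $2\phi\sqrt{\hat\mu}\,|a|$. Hence
\begin{equation}\label{cov}
\big|\langle Oa,\hat\Sigma(u)Oa\rangle^{1/2}-\langle a,\hat\Sigma(m)a\rangle^{1/2}\big|\le2\phi\sqrt{\hat\mu}\,|a|\le2\zeta\langle a,\hat\Sigma(m)a\rangle^{1/2}.
\end{equation}
For $\phi\le\pi/4$, \eqref{geom} gives $|O^{-1}\bar W(u)-D\tau(u)|\le C\phi|D\tau(u)|$. In the norm defined by $\hat\Sigma(m)^{-1}$, this is a relative error of at most $C\zeta$. Now $T([u])=n\langle\bar W(u),\hat\Sigma(u)^{-1}\bar W(u)\rangle$ and $\TW([u])=n\langle D\tau(u),\hat\Sigma(m)^{-1}D\tau(u)\rangle$. Together with \eqref{cov}, we obtain
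\begin{equation}\label{comp}
|T([u])-\TW([u])|\le C\zeta\,\TW([u])\qquad\text{when }\zeta\le c .
\end{equation}

{\em Points of $\mathcal S$.} Let $[u]\in\mathcal S$. Since $\delta\le\hat\gamma/2$, \eqref{screen} and \eqref{geom} give $\cos2\phi\ge-1/2$. So $\phi\le\pi/3$ and
\begin{equation}\label{grad}
|\bar W(u)|\ge\hat\gamma\phi/3 .
\end{equation}
If $\zeta\le1/4$, then \eqref{cov} gives $n\hat\sigma(u)\ge n\hat\sigma/4\ge\hat\eta^{-2}/4$. If $\zeta>1/4$, the second condition in \eqref{screen}, with \eqref{grad} and \eqref{cond}, gives
$$n\hat\sigma(u)\ge\frac{n\hat\gamma}{24}\sqrt{\frac{\hat\sigma}{\hat\mu}}
=\frac1{24}\cdot\frac{\hat\gamma\sqrt{n\hat\sigma}}{\hat\mu}\cdot\sqrt{n\hat\mu}\ge\frac{\hat\eta^{-2}}{24}.$$
Thus Theorem \ref{t:vec}$(b)$ applies at every point of $\mathcal S$, with $N^{-1/2}=(n\hat\sigma(u))^{-1/2}\le5\hat\eta$.

{\em The second inclusion.} Let $[u]\in R(x)$. Then $T([u])\le x(1+C\hat\eta)\le Cd$. Since $|\bar W(u)|^2\le\hat\mu T([u])/n$, \eqref{grad} gives $\zeta\le C\hat\eta$. Hence $\phi<\pi/4$, and \eqref{comp} gives $\TW([u])\le x(1+C\hat\eta)$.

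{\em The first inclusion.} Let $\phi<\pi/4$ and $\TW([u])\le x(1-C_L\hat\eta)$. Then
$$\hat\gamma\phi/2\le|D\tau(u)|\le\sqrt{\hat\mu\TW([u])/n}\le C\sqrt{d\hat\mu/n},$$
so again $\zeta\le C\hat\eta$. Both $|\bar W(u)|$ and $u^*Ku-\hat\lambda_1=D_w\sin^2\phi$ are at most $C|D\tau(u)|$, which is at most $\delta$ by \eqref{cond}. Therefore $[u]\in\mathcal S$. By \eqref{comp}, $T([u])\le x\{1-(C_L-C)\hat\eta\}$, and Theorem \ref{t:vec}$(b)$ gives $\widetilde T([u])<x$. \qed

\medskip
For VW means the theorem holds with the same proof, after replacing $K$ and $A$ by $-K$ and $-A$ in \eqref{screen} and in the definitions of $m$, $D$ and the gaps.

We next let $n\to\infty$, allowing $k$ to depend on $n$. Choose $\delta=\delta_n$ with
$$k\delta\to0,\qquad n\delta^2/\log k\to\infty,$$
which is possible when $k^2\log k=o(n)$. Let $a_n\to\infty$, as slowly as desired, with $a_nk\delta\to0$ and $a_n=o(\delta\sqrt n)$. Let $L=L_n\to\infty$ with $C_L^2\le a_n$ for large $n$. None of these choices involves $Q$. Put $\eta_n=a_nk/\sqrt n$, which tends to zero.

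\begin{corollary}\label{c:eff}
Assume one of the following.

$(i)$ $k$ and $Q$ are fixed, and $\kappa>0$.

$(ii)$ For a constant $B$, the distribution $Q=Q_n$ has a density between $1/B$ and $B$ with respect to the normalized volume measure, and $\gamma\ge1/(Bk)$.

Let $F(x)=1-\beta$, with $\beta\in(0,1)$ fixed. Then, with probability tending to one,
$$\mathcal W(x(1-\eta_n))\subset R(x)\subset\mathcal W(x(1+\eta_n))
\quad\text{and}\quad\Big|\frac{\TW([\nu])}{\widetilde T([\nu])}-1\Big|\le\eta_n .$$
\end{corollary}

{\bf Proof.} We first show that
\begin{equation}\label{orders}
1/\hat\gamma=O_P(k),\qquad1/\hat\sigma=O_P(k^2),\qquad\hat\mu=O_P(k^{-2}).
\end{equation}
In case $(i)$ this follows from the law of large numbers and continuity.

In case $(ii)$ we use two moments of the normalized volume measure. Under it, $\Sigma(u)=I/\{2k(k-1)\}$, and the expectation of $(Z\otimes Z)(Z\otimes Z)^*$ is $2/\{k(k-1)\}$ times the projection onto symmetric tensors. Under $Q$ these matrices change by a factor of at most $B$ in the semidefinite order. Since $\hat\mu$ is at most the norm of the average of $(Z_r\otimes Z_r)(Z_r\otimes Z_r)^*$, and $k^2\log k=o(n)$, \eqref{cher} gives $\hat\mu=O_P(k^{-2})$ and $1/\hat\sigma(\nu)=O_P(k^2)$. By \eqref{hoef}, $\|K-A\|=o_P(1/k)$. Hence $1/\hat\gamma=O_P(k)$, and the angle $\phi$ between $[m]$ and $[\nu]$ tends to zero in probability, since $\sin\phi\le2\|K-A\|/\gamma$ (Davis and Kahan (1970) \cite{DK}). The first inequality in \eqref{cov} gives $\hat\sigma^{1/2}\ge\hat\sigma(\nu)^{1/2}-2\phi\hat\mu^{1/2}$, which completes \eqref{orders}.

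It follows that $\hat\eta=O_P(k/\sqrt n)$. With probability tending to one, \eqref{cond} holds, $C_L\hat\eta\le\eta_n$, and $U\in[1/L,1-1/L]$. This gives the inclusions. With probability tending to one we also have $[\nu]\in\mathcal S$ and $1/L<F(\widetilde T([\nu]))<1-1/L$. For the last assertion, apply \eqref{sand} at $x=\widetilde T([\nu])$, and at values of $x$ increasing to it. \qed

\medskip
Case $(i)$, with Theorem \ref{t:main}$(a)$, contains the limit theorem of \cite{WP}. For example, for fixed $k$ and $\delta=n^{-1/4}$, our region is asymptotically equivalent to theirs. Its coverage error is at most $4ke^{-\sqrt n/2}$ for all $Q$, and at most $4ke^{-n\kappa^2/2}$ under their hypotheses.

\subsection{The best possible coverage error}

The pivot is exact, but screening makes the coverage slightly inexact. Some such loss is unavoidable, even for smooth positive densities.

Let $Q_0$ be the normalized volume measure, and let $e_1,\dots,e_{k-1}$ be the standard basis. Put $\Gamma([z])=|z^1|^2-|z^2|^2$ and $dQ_t=(1-t\Gamma)\,dQ_0$ for $|t|\le1/2$. Since $E_0|Z^a|^2|Z^b|^2=(1+\delta_{ab})/\{k(k-1)\}$, the matrix $A$ of $Q_t$ is
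$$\frac I{k-1}-\frac{t\,(e_1e_1^*-e_2e_2^*)}{k(k-1)} .$$
For $t>0$, the shape $[e_1]$ is the VW antimean of $Q_t$ and the VW {\em mean} of $Q_{-t}$. For both distributions, $\kappa/t$ lies between two positive constants depending only on $k$. Write $P_t$ for sampling from $Q_t$.

\begin{theorem}\label{t:low}
There are absolute constants $a,b>0$ with the following property. Let $0<\theta\le1/4$ and $0<\beta<1$, and let $R$ be any region, randomized or not, based on $n$ observations. If $P_{-\theta}([e_1]\in R)\le(1-\beta)/2$, then
$$\max_{\theta\le t\le2\theta}\big|P_t([e_1]\in R)-(1-\beta)\big|\ge\Big(\frac{1-\beta}2\Big)^ae^{-bn\theta^2}.$$
\end{theorem}

{\bf Proof.} The coverage error at $t$ is the polynomial
$$p(t)=E_0\Big[\{\mathbf 1([e_1]\in R)-(1-\beta)\}\prod_r\{1-t\Gamma([Z_r])\}\Big].$$
Since $E_0\Gamma=0$ and $|\Gamma|\le1$, the Cauchy-Schwarz inequality gives $|p(t)|\le(1+|t|^2)^{n/2}$ for all complex $t$. Let $\alpha\in(0,1)$ be the harmonic measure of the slit $[1,2]$ in the domain $\{|z|<3\}\setminus[1,2]$, seen from $-1$. The two-constants theorem (Ransford (1995) \cite{Ra}, Section 4.3), applied to $z\mapsto p(\theta z)$, gives
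$$\frac{1-\beta}2\le|p(-\theta)|\le\Big(\max_{[\theta,2\theta]}|p|\Big)^\alpha e^{9(1-\alpha)n\theta^2/2}.$$
Take $a=1/\alpha$ and $b=9(1-\alpha)/(2\alpha)$. \qed

\medskip
For fixed $k$, the exponent $n\kappa^2$ in Theorem \ref{t:main}$(b)$ therefore has the right order along this family. Call a sequence of regions $R_n$ {\em consistent} if $P([u]\in R_n)\to0$ whenever $\kappa>0$ and $[u]$ is not the antimean.

\begin{corollary}
Fix $k$, $\beta$ and a sequence $\varepsilon_n\in(0,1)$. Consistent regions with
$$|P([\nu]\in R_n)-(1-\beta)|\le\varepsilon_n$$
for all $n$, all $Q$ and all VW antimeans $[\nu]$ of $Q$ exist if and only if $\log(1/\varepsilon_n)=o(n)$. In that case they can be chosen asymptotically equivalent to the Wald region whenever $\kappa>0$.
\end{corollary}

{\bf Proof.} For sufficiency, take $\delta_n^2=\max\{n^{-1/2},2n^{-1}\log(4k/\varepsilon_n)\}$ in Theorem \ref{t:main}$(b)$ and Corollary \ref{c:eff}$(i)$. Consistency follows because $\mathcal W(2x)$ shrinks to $[\nu]$ in probability. Conversely, consistency at $Q_{-\theta}$ and Theorem \ref{t:low} give $\limsup n^{-1}\log(1/\varepsilon_n)\le b\theta^2$ for every $\theta\in(0,1/4]$. \qed

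\subsection{A nonrandomized version}

Under the absolute continuity hypothesis of \cite{WP}, the sample can supply $U$. Let $U_n$ be the fractional part of $2^n\sum_r|Z_r^1|^2$, replaced by $1/2$ if it is zero. With $U=U_n$, both $\widetilde T$ and $R(x)$ are deterministic symmetric functions of the sample. Because $U_n$ uses remote digits of the data, this is a statement about what nonrandomized regions can achieve, not a recipe for rounded measurements.

\begin{theorem}
Fix $k$, and let $L$ be fixed or chosen as in Corollary \ref{c:eff}. Suppose that $Q$ has a nonzero absolutely continuous component with respect to the volume measure, and take $U=U_n$. Then there are constants $C,c>0$ such that, for every VW antimean $[\nu]$ and all $n$ and $x$,
\begin{align*}
|P(\widetilde T([\nu])\le x)-F(x)|&\le Ce^{-cn},\\
|P([\nu]\in R(x))-F(x)|&\le Ce^{-cn}+4k\,e^{-n(\delta+\kappa)^2/2}.
\end{align*}
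Theorem \ref{t:main}$(c)$ and Corollary \ref{c:eff}$(i)$ remain valid.
\end{theorem}

{\bf Proof.} Choose measurable representatives $Z_r=(\sqrt{y_r},\sqrt{1-y_r}\,\vartheta_r)$, with $y_r\in[0,1]$ and $\vartheta_r$ a unit vector of $\mathbb C^{k-2}$. The law of $(y_r,\vartheta_r)$ has an absolutely continuous component, with density $\varrho$ and mass $a>0$. Put $y_r'=2^{-n}\lfloor2^ny_r\rfloor$, and let $\mathcal G$ be generated by the pairs $(y_r',\vartheta_r)$.

Let $\varrho_n$ be the average of $\varrho$ in $y$ over dyadic intervals of length $2^{-n}$. Then $\|\varrho-\varrho_n\|_1\to0$. For an integer $j\ne0$, the function $e^{2\pi ij2^ny}$ integrates to zero over each such interval. Testing against functions of $(y_r',\vartheta_r)$ of modulus at most one, we get, for all large $n$ and all $j\ne0$,
$$E\big|E(e^{2\pi ij2^ny_r}\mid y_r',\vartheta_r)\big|\le1-a+\|\varrho-\varrho_n\|_1\le1-a/2 .$$
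By independence, the $j$th Fourier coefficient of the conditional law of $2^n\sum y_r$ modulo one, given $\mathcal G$, has expected modulus at most $(1-a/2)^n$.

The Erd\H os-Tur\'an inequality (Niederreiter and Philipp (1973) \cite{NP}) states that a probability measure on the circle with Fourier coefficients $c_j$ differs from the uniform law on any arc by at most $C(1/H+\sum_{j=1}^H|c_j|/j)$, for every integer $H\ge1$. Taking $H=2^n$ gives
\begin{equation}\label{disc}
E\sup_{0\le t\le1}|P(U_n\le t\mid\mathcal G)-t|\le Ce^{-cn}.
\end{equation}

Let $\Phi=\Pi(F(x))$, computed from the scores at $\nu$. Let $\Phi'$ be its value when each $y_r$ is replaced by $y_r'$, which moves $Z_r$ by at most $2^{(1-n)/2}$. A term of \eqref{pi} is nonzero only if $1\le2^{l-1}<N_r\le n$. On that set, $1/h_l$ and the values and first derivatives of $b_r$, $T_r$ and $\omega_l(N_r)$ are bounded by a fixed power of $2n$. By Lemma \ref{l:stein} and $\int_0^1\psi_{l,t}\,dt=1$, the integrals in $t$ of $|g_{l,t}|$ and $|g_{l,t}'|$ are at most $2C_L/h_l$. Hence $\Phi$ is a Lipschitz function of the scores, with a constant polynomial in $n$, uniformly in $x$. It follows that $|\Phi-\Phi'|\le Ce^{-cn}$.

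Since $\Phi'$ is $\mathcal G$-measurable, \eqref{disc} now gives
$$P(\widetilde T([\nu])\le x)=P(U_n\le\Phi)=E\Phi+O(e^{-cn})=F(x)+O(e^{-cn}).$$
The second bound follows from Proposition \ref{p:screen}. Theorem \ref{t:main}$(c)$ is deterministic. The proof of Corollary \ref{c:eff} uses about $U$ only that $U$ and $F(\widetilde T([\nu]))$ are asymptotically uniform, which we have just shown. \qed

\end{document}
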